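\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cT}{\mathcal{T}}

\title{A Simple Approach to Sorting and Searching\\ in the MapReduce Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit sorting and multi-searching in the
I/O-memory-bound MapReduce model of Goodrich, Sitchinava, and Zhang. We give
a short, self-contained proof that both problems can be solved on $N$ items
in $O(\log_M N)$ rounds with $O(N\log_M N)$ communication, for every reducer
I/O size $4\le M\le N$. Our algorithms are deterministic if the items carry
distinct identifiers from a known range of polynomial size. Otherwise, given
a polynomial estimate of $N$, they use one randomized step, which fails with
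probability $N^{-\Omega(M)}$. The method is a form of Cole's pipelined merge
sort in which each unfinished vertex of the merge tree repeatedly takes every
$r$-th element of the merged lists of its neighbors. A single inductive
inequality bounds the load of every reducer.
\end{abstract}

\section{Introduction}

The \emph{MapReduce framework}~\cite{DG} organizes a parallel computation
into rounds. In each round, mappers turn items into labeled items, a shuffle
groups the items by label, and a separate reducer processes each group.
Goodrich, Sitchinava, and Zhang~\cite{GSZ} showed how to sort efficiently in
this framework, and how to perform a \emph{multi-search}, that is, how to
find for each of many queries the leaf of a binary search tree at which its
search ends. Both operations are now standard subroutines in massively
parallel algorithms (e.g., see~\cite{CC}). Their analyses, however, rest on
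substantial earlier algorithms for the bulk-synchronous parallel (BSP) model.
Our aim is to prove the same bounds directly from the definitions.

\subsection{I/O-Bound MapReduce Algorithms}

In the \emph{I/O-memory-bound} model of~\cite{GSZ}, the input and output of a
mapper or reducer may together contain at most $M$ items. An algorithm is
charged for its rounds and for its \emph{communication}, the total number of
items it sends. An item that is merely kept for the next round counts as
sent.

The multi-search theorem of Goodrich {\it et al.}~\cite[Theorem~4.1]{GSZ}
says that $N$ queries can be searched in a balanced tree of size $N$ in
$O(\log_M N)$ rounds with $O(N\log_M N)$ communication, with high
probability. They deduce the same bounds for
sorting~\cite[Section~4.3]{GSZ}. The difficulty is congestion, since many
queries may need the same key at once. One can rebalance the load by a prefix
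computation after each level of an $M^{\Theta(1)}$-ary tree, but this takes
$O(\log_M^2 N)$ rounds in all. That suffices when $M=N^\epsilon$ for a fixed
$\epsilon>0$, but it does not give the theorem for general $M$.

\subsection{Previous Approaches}

The proof in~\cite{GSZ} simulates Goodrich's randomized BSP
multi-search~\cite{G97}, whose search structure and congestion analysis it
imports. It then pipelines random batches of queries through the structure to
save communication, and adds queues to make overflow less likely.

A second route is to sort keys and queries together and finish with a prefix
computation, as Hu {\it et al.}~\cite{HYT} do. This reduction is short, and
we use it too, but it leaves all of the difficulty in the sorting step. For
that step one normally invokes Goodrich's deterministic BSP sort~\cite{G99},
a multi-way extension of Cole's pipelined merge sort~\cite{Cole} which is
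described in~\cite{GSZ} as complicated. Already in the binary case, Cole's
exclusive-read algorithm maintains separate upward and downward lists,
samples of both, a changing sampling rate, and several kinds of cross-ranks.

More recently, Charalampopoulos {\it et al.}~\cite{CGKP} gave a simple
recursive sample sort for objects of variable size. It is built on top of
other parallel primitives, and its round bound is polynomial in $\log_M N$.
Sajith {\it et al.}~\cite{SPS} propose an alternative to Cole's algorithm
that uses concurrent reads, which the I/O bound does not permit at constant
cost.

\subsection{Our Contributions}

We prove the multi-search theorem and the sorting bound of~\cite{GSZ} for all
$4\le M\le N$, using no earlier result. The search tree need not be balanced.
If the input items have distinct identifiers from a known polynomial range,
the algorithms are deterministic. If they do not, we assume a polynomial
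estimate of $N$, as does~\cite{GSZ}, and fail with probability
$N^{-\Omega(M)}$. This matches the probability obtained there with the help
of queues.

The ingredients have a long history. Pipelined sampling, cross-ranking,
passing samples down the tree as well as up, and growth bounds of the kind in
Lemma~\ref{lem:growth} are due to Cole~\cite{Cole}. Sampling the lists of
adjacent vertices is the idea of fractional cascading~\cite{CG}, and Atallah
{\it et al.}~\cite{ACG} perform it in parallel stages, with a similar
induction. The use of a high-degree merge tree follows Goodrich~\cite{G99}.

What we add is a formulation in which little of the machinery remains. There
is one list per vertex and one sampling rate, and the sampling treats parent
and children alike. Consequently, one inequality controls congestion in both
directions, and one two-round exchange updates all ranks. Reducers are
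addressed by ranks, so no processor allocation is needed. Our claims concern
the MapReduce model only. We do not reprove the BSP result of~\cite{G99},
which also limits the number of processors, or the simulation theorems
of~\cite{GSZ}, which have short direct proofs there.

\paragraph{Roadmap.}
Section~\ref{sec:model} fixes our conventions and deals with inputs that lack
identifiers. Section~\ref{sec:sort} presents the sorting algorithm, and
Section~\ref{sec:search} applies it to multi-searching.
Appendix~\ref{sec:small} gives a routine adjustment for values of $M$ below an
absolute constant.

\section{MapReduce Computations on Labeled Nodes}\label{sec:model}

Following~\cite{GSZ}, we describe algorithms in terms of labeled
\emph{nodes}. An \emph{item} consists of $O(1)$ keys and $O(\log N)$
further bits, and keys are only copied and compared. Initially, each input
item is alone at a node. In a round, each nonempty node reads its items and,
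knowing its label and the round number, sends items to nodes of its choice. It
keeps an item by sending it to itself. Empty nodes do nothing and cost
nothing. This is simply a MapReduce computation in which the first round is
performed by mappers, the nodes of later rounds are reducers, and all later
mappers are the identity. We must therefore ensure that a node reads and sends
at most $M$ items in total per round. We assume $4\le M\le N$ throughout.

\subsection{Random Identifiers}

We call an input of $N$ items \emph{indexed} if the items carry distinct
integer identifiers in $[0,W)$, for a known $W\le N^{O(1)}$. The identifiers
need not be consecutive. We call it \emph{unindexed} if we know only an
integer $\hat N$ with $N\le\hat N\le N^{O(1)}$.

To index such an input, fix an integer constant $c\ge1$ and send each item to
an independent, uniformly random node $j\in[0,\hat N^{c+2})$. Node $j$ gives
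its items the identifiers $j\hat N, j\hat N+1,\dots$, which are distinct from
those given by other nodes and are less than $\hat N^{c+3}$.

\begin{lemma}\label{lem:index}
This procedure indexes the input in two rounds with $O(N)$ communication. It
exceeds the I/O bound with probability at most $N^{-c\lfloor M/2\rfloor}$.
\end{lemma}

\begin{proof}
Let $k=\lfloor M/2\rfloor$. The bound is exceeded only if some $k+1$ items
choose the same node, which has probability at most
$N^{k+1}\hat N^{-(c+2)k}\le N^{-ck}$.
\end{proof}

\section{Sorting}\label{sec:sort}

In this section, we compute the rank of every key in an indexed input $X$ of
size $N$. We break ties by identifier, so the keys are distinct. We first
define a family of lists, then bound their density, and finally show how to
compute them.

\subsection{Sampling from Neighbors}

Let $d\ge2$ be an integer, to be chosen later, and let $r=2(d+1)$. Consider a
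complete $d$-ary tree $H$ of height $h=\lceil\log_d W\rceil$. The
\emph{neighbors} of a vertex are its parent and its children, so there are at
most $r/2$ of them. We name a vertex by its height and its position in its
level, and hence $H$ need not be stored. We assign the key with identifier
$j$ to leaf $j$, and write $X_v$ for the set of keys in the subtree of $v$.

A vertex $v$ is \emph{closed} at time $t$ if $t\ge 2\cdot\mathrm{height}(v)$,
and \emph{open} otherwise. Thus the leaves are closed at time $0$, and
another level closes every two steps. Each vertex has a sorted list $L_v^t$,
and we let $U_v^t$ be the merge, with repetitions, of the lists $L_u^t$ of all
neighbors $u$ of $v$. The lists are empty at time $-1$, and for $t\ge0$ we
define
\[
L_v^t=
\begin{cases}
X_v & \text{if $v$ is closed at time $t$,}\\
\text{the elements of $U_v^{t-1}$ in positions $r,2r,3r,\dots$}
    & \text{if $v$ is open at time $t$.}
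\end{cases}
\]
By induction, no list $L_v^t$ repeats a key, since a key occurs at most $r/2$
times in $U_v^{t-1}$. At time $2h$, the list of the root is $X$ in sorted
order.

Fix an interval $J$ of keys. Let $\ell_v^t$ and $m_v^t$ be the numbers of
elements of $L_v^t$ and $U_v^t$, respectively, that lie in $J$. These elements
occupy consecutive positions, so
\begin{equation}\label{eq:sample}
\bigl|\,\ell_v^t-m_v^{t-1}/r\,\bigr|\le 1
\qquad\text{if $v$ is open at time $t\ge0$.}
\end{equation}
The heart of the proof is that no list suddenly becomes dense in $J$.

\begin{lemma}\label{lem:growth}
For every interval $J$, vertex $v$, and time $t\ge0$,
\[
\ell_v^t\le r(\ell_v^{t-1}+3),
\qquad\text{and hence}\qquad
m_v^t\le r\,m_v^{t-1}+\tfrac32r^2 .
\]
\end{lemma}

\begin{proof}
The second inequality follows by summing the first over the neighbors of $v$.
The first holds at time $0$, when every list has at most one element. Assume
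both at time $t$. If $v$ is closed at time $t$, then
$\ell_v^{t+1}=\ell_v^t$. Otherwise, \eqref{eq:sample} gives
$m_v^{t-1}\le r(\ell_v^t+1)$, and there are two cases. If $v$ closes at time
$t+1$, its children were already closed at time $t-1$, so
$\ell_v^{t+1}\le m_v^{t-1}\le r(\ell_v^t+1)$. If $v$ stays open, then
\[
\ell_v^{t+1}\le m_v^t/r+1\le m_v^{t-1}+\tfrac32r+1\le r(\ell_v^t+3).
\qedhere
\]
\end{proof}

\subsection{Gaps and Records}

Let the \emph{rank} $\rho_v^t(x)$ be the number of elements of $L_v^t$ that
are at most $x$. The $i$-th \emph{gap} of $L_v^t$, for $0\le i\le|L_v^t|$, is
the interval
\[
J_v^t(i)=\{x:\rho_v^t(x)=i\}.
\]
Gap $0$ contains no element of $L_v^t$. Every other gap contains exactly one,
namely its least key.

We store the lists along the edges of $H$. A \emph{$t$-record} is a triple
$(x,u,v)$, tagged with $t$, such that $u$ and $v$ are neighbors, at least one
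of them is open at time $t$, and $x\in L_u^t$. We call $x$ its key, $u$ and
$v$ its \emph{ends}, and $\rho_u^t(x)$ and $\rho_v^t(x)$ its two ranks. The
next lemma will bound the communication and the I/O size.

\begin{lemma}\label{lem:count}
Let $t\ge0$.
\begin{enumerate}
\item[(a)] There are at most $2N$ $t$-records.
\item[(b)] If $v$ is open at time $t$ and $J$ is a gap of $L_v^t$, then at
most $5r^3$ records of times $t$ and $t+1$ have $v$ as an end and a key in
$J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R_t$ be the number of $t$-records $(x,u,v)$, with $R_{-1}=0$. If $u$
is closed, then it has height $\lfloor t/2\rfloor$ and $v$ is its parent.
There are at most $N$ such records. An open $u$ contributes at most
$\frac r2|L_u^t|\le\frac12|U_u^{t-1}|$ records, and $|U_u^{t-1}|$ is the number
of $(t-1)$-records whose last entry is $u$. Thus $R_t\le N+R_{t-1}/2$, and so
$R_t\le2N$.

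(b) For this interval we have $\ell_v^t\le1$, so $m_v^{t-1}\le2r$
by~\eqref{eq:sample}. Lemma~\ref{lem:growth} now gives $\ell_v^{t+1}\le4r$,
$m_v^t\le\frac72r^2$, and $m_v^{t+1}\le\frac72r^3+\frac32r^2$. Since $r\ge6$,
the number of records in question is at most
\[
m_v^t+m_v^{t+1}+\tfrac r2\bigl(\ell_v^t+\ell_v^{t+1}\bigr)
\le \tfrac72r^3+7r^2+\tfrac r2\le5r^3. \qedhere
\]
\end{proof}

\subsection{Computing the Lists}

We use one node for each gap of each open vertex, and maintain the following
invariant.

\begin{quote}
$I(t)$: For each $v$ that is open at time $t$ and each $i$, node $(v,i)$ holds
one copy of every $t$-record that has $v$ as an end and a key in $J_v^t(i)$,
together with the two ranks of that record. Nothing else is stored.
\end{quote}

Under this invariant, a node can work out what happens next within its own
gap.

\begin{lemma}\label{lem:local}
Suppose that $I(t)$ holds and that $v$ is open at time $t$, and let
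$J=J_v^t(i)$. Without communication, node $(v,i)$ can list $L_v^{t+1}\cap J$.
Given any $x\in J$, it can also compute $\rho_v^{t+1}(x)$, as well as
$\rho_u^t(x)$ for every neighbor $u$ of $v$.
\end{lemma}

\begin{proof}
Among the node's records with ends $u$ and $v$, in either order, take one with
the largest key $y\le x$. No element of $L_u^t$ lies in $(y,x]\subseteq J$,
since the node would hold a record for it. So $\rho_u^t(x)$ equals the stored
rank $\rho_u^t(y)$. If there is no such record, then $i=0$, because the least
key of any other gap has a record on every edge at $v$. In that case $J$
contains all keys up to $x$, and so $\rho_u^t(x)=0$.

The node holds all of $U_v^t\cap J$, as the keys of its records $(x,u,v)$. It
also knows their positions in $U_v^t$, since exactly
$\sigma(x)=\sum_u\rho_u^t(x)$ elements of $U_v^t$ are at most $x$. If $v$ stays
open, the node selects the positions divisible by $r$, and
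$\rho_v^{t+1}(x)=\lfloor\sigma(x)/r\rfloor$. If $v$ closes at time $t+1$, its
children are closed at time $t$. The node then selects all keys that come from
children, and $\rho_v^{t+1}(x)$ is the sum of $\rho_u^t(x)$ over the children
$u$.
\end{proof}

The algorithm first establishes $I(0)$. For a key $x$ assigned to leaf $u$
with parent $v$, it sends the record $(x,u,v)$, with ranks $1$ and $0$, to node
$(v,0)$. Then, for $t=0,1,\dots,2h-2$, every node $(v,i)$ performs the
following two rounds, where $J=J_v^t(i)$.

\begin{enumerate}
\item \emph{Exchange.} Keep all $t$-records. Create every $(t+1)$-record
$(x,v,u)$ for which $x\in J$ and $u$ is open at time $t$. Attach the rank
$\rho_v^{t+1}(x)$, and send the record to node $(u,\rho_u^t(x))$.

\item \emph{Regroup.} Attach the missing rank $\rho_v^{t+1}(x)$ to each
$(t+1)$-record $(x,u,v)$ just received. Create, with both ranks, every
$(t+1)$-record $(x,v,u)$ or $(x,u,v)$ for which $x\in J$ and $u$ is closed at
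time $t$. Discard the $t$-records. Send each $(t+1)$-record, with key $x$ say,
to node $(w,\rho_w^{t+1}(x))$ for each of its ends $w$ that is open at time
$t+1$.
\end{enumerate}

In a final round, each node $(\mathrm{root},i)$ outputs the keys $x\in X$ in
its gap, with their ranks $\rho_{\mathrm{root}}^{2h}(x)$.

\begin{theorem}\label{thm:sort}
For $4\le M\le N$, we can sort $N$ items in the I/O-memory-bound MapReduce
model in $O(\log_M N)$ rounds with $O(N\log_M N)$ communication. The algorithm
is deterministic on indexed inputs. On unindexed inputs, it fails with
probability at most $N^{-c\lfloor M/2\rfloor}$, for any desired constant $c$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:index}, we may assume that the input is indexed. Suppose
that $I(t)$ holds. The nodes can carry out both rounds by
Lemma~\ref{lem:local}, because a record sent in the exchange has its key in
the gap of its recipient, and because $L_u^{t+1}=L_u^t$ when $u$ is closed at
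time $t$. Every $(t+1)$-record has an end that is open at time $t$. If both of
its ends are, it is created exactly once, in the exchange round. Otherwise it
is created exactly once, in the regroup round. In either case it is delivered
with both ranks as $I(t+1)$ requires. Hence $I(2h-1)$ holds before the final
round. The root is open at time $2h-1$ and its next list is $X$, so by
Lemma~\ref{lem:local} the final round outputs every key with its rank in $X$.

There are $4h$ rounds, and by Lemma~\ref{lem:count}(a) each sends at most $4N$
items. In the two rounds for time $t$, node $(v,i)$ handles only records of
times $t$ and $t+1$ that have $v$ as an end and a key in $J_v^t(i)$. In one
round it reads each of them at most once and sends each at most twice. By
Lemma~\ref{lem:count}(b), its I/O size is at most $15r^3=120(d+1)^3$, and the
same bound covers the first and final rounds.

If $M\ge3240$, we take $d=\lfloor(M/120)^{1/3}\rfloor-1\ge2$. The I/O bound
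then holds, and $h=O(\log_M N)$. If $M<3240$, we take $d=2$ and spread the
constant I/O of each node over a constant number of rounds, as described in
Appendix~\ref{sec:small}.
\end{proof}

\section{Multi-searching}\label{sec:search}

In this section, we complete the proof with the known reduction from
multi-searching to sorting (e.g., see~\cite{HYT}). Let $\cT$ be a binary
search tree of any shape, with distinct keys at its internal vertices. Each
internal vertex is given as a \emph{tree item}, which holds its key and the
names of its two children, each marked as internal or leaf. A query moves left
if it is at most the current key, and right otherwise. Queries may repeat. Let
$N$ be the total number of tree items and queries.

\begin{enumerate}
\item \emph{Sorting phase.} Sort the tree items and queries together, placing
a query before a tree item with an equal key. Send the item of rank $j$ to the
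$j$-th leaf of the $d$-ary tree $H$, whose vertices now serve as nodes.

\item \emph{Bottom-up phase.} One level per round, each vertex of $H$ whose
subtree is nonempty reports to its parent the first and last tree items in
that subtree, or reports that there are none. Leaves keep their items, and
parents keep the reports.

\item \emph{Top-down phase.} One level per round, each such vertex learns the
nearest tree items to the left and to the right of its subtree, where they
exist. For the root there are none. A parent obtains this pair for each
reporting child from its own pair and the reports it kept.

\item \emph{Output.} A query $q$ now knows the last tree item $a$ before it and
the first tree item $b$ after it. If $a$ exists and its right child is a leaf,
annotate $q$ with that leaf. Otherwise, annotate $q$ with the left child of
$b$.
\end{enumerate}

\begin{theorem}\label{thm:search}
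For $4\le M\le N$, the multi-search problem for a binary search tree and a
collection of queries of total size $N$ can be solved in the I/O-memory-bound
MapReduce model in $O(\log_M N)$ rounds with $O(N\log_M N)$ communication. The
algorithm is deterministic on indexed inputs. On unindexed inputs, it fails
with probability at most $N^{-c\lfloor M/2\rfloor}$, for any desired constant
$c$.
\end{theorem}

\begin{proof}
Leaves and internal vertices alternate in the in-order traversal of $\cT$, and
the search for $q$ ends at the leaf that follows $a$, or at the first leaf if
there is no $a$. This is the leftmost leaf of the right subtree of $a$, or of
$\cT$, respectively. Unless it is the right child of $a$, it is therefore a
left child. Its parent is then the next internal vertex in the traversal,
which is $b$. So the output is correct.

Theorem~\ref{thm:sort} covers the sorting phase. The other phases take
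$O(h)=O(\log_M N)$ rounds. The items occupy the first $N$ leaves of $H$, so
$O(N+h)=O(N)$ vertices take part, and $O(N)$ items are sent per round. A node
has I/O size at most $2d+1$, which is at most $M$ unless $M=4$. In that case
$d=2$, and keeping the two reports as one item brings the I/O size down to
$4$.
\end{proof}

\appendix
\section{Small Buffers}\label{sec:small}

Let $d=2$, so that $r=6$ and each node of the sorting algorithm handles $O(1)$
records per round. We show how to run the algorithm with I/O size at most $4$,
at the cost of a constant factor in rounds and communication.

When an $s$-record $(x,u,v)$ is sent to a node $(w,i)$, or kept there, its
sender assigns it a \emph{slot}. The slot consists of the parity of $s$, the
ordered pair $(u,v)$, and the residue of $\rho_u^s(x)$ modulo $5r^3$. The
record carries this rank from the moment it is created. Since $(u,v)$ is one
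of at most six oriented edges at $w$, each node has $O(1)$ slots.

Records that reach a node in the same round have different slots. Indeed,
their times differ by at most one, so two records in the same slot would share
$s$, $u$, and $v$. Their keys lie in one gap $J$ of $L_w^t$, where
$t\in\{s-1,s\}$ and $w$ is open at time $t$. Each element of $L_u^s\cap J$
gives an $s$-record with ends $u$ and $v$, so by Lemma~\ref{lem:count}(b)
there are at most $5r^3$ such elements. Their ranks in $L_u^s$ are consecutive,
and hence distinct modulo $5r^3$.

We now place in front of each node a complete binary tree of helper nodes, of
a fixed constant depth, with a separate leaf for each slot. Records are sent
to the leaves for their slots. Each nonempty helper packs the at most two items
it receives into one and passes it up. This is permitted because $O(1)$ records
still form an item. The node itself thus reads one item and emits one item,
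which a second binary tree of fixed depth unpacks and delivers. Every node and
helper reads at most two items and sends at most two. Each original round
becomes $O(1)$ rounds, and each original message causes $O(1)$ messages.

\end{document}
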